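# Learning Multiple Tasks Efficiently using a Reweighted Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

When many classification tasks share $k$ hypotheses, order $\log k$ examples per task suffice statistically. We ask whether a polynomial-time learner can also manage with a number of examples per task that is independent of the complexity of the hypothesis class. We give such a learner for every class that has an efficient distribution-free statistical query algorithm, halfspaces included. With $n$ examples from each of polynomially many tasks, its error is at most $4\Gamma_n^{2/3}+\epsilon$, where $\Gamma_n$ is a truncated trace norm of the family of tasks. If the tasks fall into $k$ types with arbitrary input distributions, then $n=O(k^2/\epsilon^3)$ suffices, whatever the dimension or margin. At an overhead quasi-polynomial in $k$, we reach $n=O(\epsilon^{-1}\log(k/\epsilon))$ and output only $k$ hypotheses. Under lattice assumptions, some condition on how the inputs vary between tasks is necessary.

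## 1 Introduction

Consider a mail service that trains a spam filter for each of its users. Messages have $d$ features, with $d$ very large, and each user labels a few dozen of them. Users disagree about what is spam, but $k$ filters would satisfy everyone. Crammer and Mansour [4] showed that, with enough users, order $\log k$ labels from each one determine good filters. To find the filters they proposed a K-means style heuristic, whose analysis they left open.

A natural approach is to cluster the users and give each cluster to a single-task learner. However, a few labels place a user only roughly, so the clusters are impure. Impurity acts as label noise, and learning halfspaces with even a vanishing rate of adversarial noise is intractable [16]. Another approach is to estimate, for each user, the statistics that a single-task learner requests. These are needed to accuracy $1/\mathrm{poly}(d)$, while $n$ examples give accuracy $1/\sqrt n$.

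In this work we show that rough information about a task is enough. We use the task's examples to put weights on the pooled data of all tasks, and run the single-task learner on the weighted pool. The weighted pool approximates the task only coarsely. Yet we can arrange that its statistics agree, to any inverse polynomial accuracy, with those of *some reweighting of the task*. The algorithm never finds this reweighting, and does not need to. A reweighted task has the same labeling function, so a distribution-free learner succeeds on it. The estimation error thus becomes a harmless change of the input distribution.

We prove three results, for noiseless labels and sufficiently many tasks.

- Any distribution-free statistical query (SQ) learner with error $\epsilon$ yields, with polynomial overhead, a multi-task learner with error $4\Gamma_n^{2/3}+8\epsilon$ (Theorem 2). Here $\Gamma_n=\sum_i\min\{\sigma_i,n^{-1/2}\}$, and the $\sigma_i$ are the singular values of the family of tasks. With $k$ task types, $\Gamma_n\le k/\sqrt n$. The bound also covers families in which every task has its own input distribution.
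- For unrestricted input distributions, no polynomial-time learner for $k$ shared halfspaces can use $\mathrm{poly}(k)$ examples per task, under a lattice assumption (Theorem 7).
- With $k$ task types, $O(\epsilon^{-1}\log(k/\epsilon))$ examples per task suffice to find $k$ shared hypotheses in time $\mathrm{poly}(d)\cdot(k/\epsilon)^{O(\log^2k)}$ (Theorem 9). This attains the logarithmic dependence on $k$ in [4].

**Related Work**

The closest work in this model is by Deng and Qiao [5]. They showed that empirical risk minimization over $k$ shared hypotheses is NP-hard, and gave efficient learners for a common input distribution and for 2-refutable classes. Those learners may draw order $d$ examples from a single task. Aliakbarpour et al. [1] studied the statistical complexity of metalearning with very few examples per task. Trace norm regularization is efficient, but its bounds depend on the norms of the predictors [12].

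Efficient algorithms with small tasks are known for mixtures of linear regressions. Kong et al. [11] treat isotropic Gaussian inputs, and Jain et al. [9] treat hypercontractive, well-conditioned inputs. Their dependence on $k$, about $\sqrt k$, is better than our $k^2$. We borrow from them the use of two examples from one task to estimate second moments across tasks. To our knowledge, no earlier algorithm learns $k$ shared halfspaces in time $\mathrm{poly}(d,k)$ from tasks of size independent of $d$ under an arbitrary input distribution, even one common to all tasks.

Several other ingredients are known. Weighting a pool by an estimated density ratio was proposed by Bickel et al. [2], and Gopalan et al. [8] studied importance weights that are accurate on a class of tests. Growing a list of tests under a potential function is the usual regularity argument [17], and our passage to a reweighted task is in the spirit of the dense model theorem [14]. We use the kernel of [15] and the random features of [13]. Lemma 8 is a form of the cover theorem of Diakonikolas and Kane [6]. The new step is to absorb the estimation error into the target distribution at polynomial cost.

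## 2 Model

There are $T$ tasks. Task $t$ is a distribution $D_t$ on $Z=X\times\{\pm1\}$, labeled by some member of a class $\mathcal H$. The learner receives $n\ge2$ independent examples from each task. Let $e_t(h)$ be the error of $h$ on $D_t$. The error of an output $(h_1,\dots,h_T)$ is $\mathrm{avg}_t\,e_t(h_t)$. As in [4], a *hard $k$-shared task classifier* consists of $k$ hypotheses and a map $g$ assigning one of them to each task. We say that there are *$k$ types* if at most $k$ of the $D_t$ are distinct.

We write $P[\varphi]$ for the expectation of $\varphi$ under $P$, and call $\bar D=\mathrm{avg}_tD_t$ the *pool*. A *test* is a function $Z\to[-1,1]$. Running times are in the real-number model.

An *$(\epsilon,\tau,Q)$-learner* for $\mathcal H$ is a distribution-free SQ algorithm [10]. It adaptively submits tests $\chi$, called queries, and then outputs a classifier. For every distribution $P$ labeled by a member of $\mathcal H$, if each query is answered to within $\tau$ of $P[\chi]$, its expected error on $P$ is at most $\epsilon$. Whatever the answers, it runs for at most $Q$ steps, and each query can be evaluated in $Q$ steps. We take $\tau\le1$, and pad the number of queries to exactly $Q$.

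A class with size parameter $d$ is *efficiently SQ learnable* if for every $\epsilon$ it has such a learner with $Q,1/\tau\le\mathrm{poly}(d/\epsilon)$. Halfspaces over inputs of $\mathrm{poly}(d)$ bits have this property, with no margin assumption [3, 7].

Define $A:L^2(\bar D)\to\mathbb R^T$ by $(A\varphi)(t)=D_t[\varphi]$, where $\mathbb R^T$ has the norm $\|v\|^2=\mathrm{avg}_tv(t)^2$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, and set
$$\Gamma_n=\sum_i\min\{\sigma_i,\;n^{-1/2}\}.$$
The same definition applies to any finite family of distributions. With shared hypotheses, $\Gamma_n$ is controlled by the inputs alone.

**Lemma 1.** *(a) Every $\sigma_i$ is at most 1, so $\sum_i\sigma_i\le\sqrt n\,\Gamma_n$. If the $D_t$ span a space of dimension $r$, then $\Gamma_n\le r/\sqrt n$.*

*(b) Suppose a hard $k$-shared task classifier labels the tasks. Then $\Gamma_n\le\sum_j\Gamma_n^{(j)}$, where $\Gamma_n^{(j)}$ is computed from the input distributions of the tasks with $g(t)=j$.*

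**Proof:** Jensen's inequality gives $\mathrm{avg}_tD_t[\varphi]^2\le\bar D[\varphi^2]$, and the rank of $A$ is at most $r$. This proves (a).

For (b), let group $j$ contain a fraction $\pi_j$ of the tasks, and have hypothesis $h_j$ and input operator $A_j$. The map $\varphi\mapsto(\sqrt{\pi_j}\,\varphi(\cdot,h_j(\cdot)))_j$ is an isometry into the domain of $\bigoplus_jA_j$. Up to an isometry of the range, $A$ is this map followed by $\bigoplus_jA_j$. Hence $\sigma_i(A)\le\sigma_i(\bigoplus_jA_j)$. ∎

Our algorithms draw $K$ tasks uniformly with replacement, where $K$ does not depend on $T$, and then treat each task separately. The average error equals the expected error on one more uniformly drawn task. If $T\ge(K+1)^2/\epsilon$, these $K+1$ tasks are distinct except with probability $\epsilon/2$. At this additive cost, we assume that every draw comes with fresh examples.

## 3 Learning with the REweighted POol (REPO) Algorithm

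The algorithm keeps a list of tests $\Psi=(\psi_1,\dots,\psi_N)$, viewed as a map $Z\to\mathbb R^N$. It has two accuracy parameters, $\xi$ and $\zeta$, and uses three subroutines.

**Features.** Let $\mu_t=D_t[\Psi]$, $C=\bar D[\Psi\Psi^\top]$ and $G=\mathrm{avg}_t\,\mu_t\mu_t^\top$. Each entry of $C$ and $G$ is the mean of a bounded function of two examples from a random task. From $\mathrm{poly}(N/\xi\epsilon)$ tasks we can therefore compute $C'\succeq I$ and $G'\succ0$ that, with probability at least $1-\epsilon$, satisfy
$$C+I\preceq C'\preceq C+(1+\xi)I,\qquad G\preceq G'\preceq G+\xi I.\tag{1}$$
(Estimate $C+I$ and $G$ by symmetric matrices to within $\xi/3$ in operator norm, and add $\xi I/2$. If $G'$ is not positive definite, replace it by $I$.)

Choose $W$ with $WC'W^\top=I$ and $WG'W^\top=\mathrm{diag}(\lambda_i^2)$, where $\lambda_1\ge\dots\ge\lambda_N>0$. Then $W^\top W=C'^{-1}$, so $\|W\|\le1$. Set
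$$\Phi=W\Psi,\qquad\rho_i=\min\{\lambda_i,n^{-1/2}\},\qquad\gamma=\sum_i\rho_i,\qquad\beta=\gamma^{1/6},\qquad Y=\Big(\sum_i\rho_i\Phi_i^2\Big)^{1/2}.$$

**Weights.** Call coordinate $i$ *large* if $\lambda_i>n^{-1/2}$. Given a task, let $\hat\theta_i$ be the mean of $\Phi_i$ over its $n$ examples if $i$ is large, and $0$ otherwise. Set
$$\hat p=\langle\hat\theta,\Phi\rangle,\qquad R=\{z:\hat p(z)>2\beta Y(z)\},\qquad w=\hat p\,1_R.$$
Here $\hat p$ estimates the density of the task relative to the pool, and $R$ is where this estimate exceeds its uncertainty. Since $\|\hat\theta\|,\|\Phi\|\le\sqrt N$, we have $0\le w\le N$. On $R$, define the vector $u(z)$ by
$$u_i=\sqrt2\,\beta\sqrt{\rho_i}\,\Phi_i/\hat p,\qquad\text{so that }\|u\|^2\le\tfrac12.$$

**Run.** Run the single-task learner. Answer a query $\chi$ by the ratio of the empirical means of $\chi w$ and $w$ on a sample from $\bar D$, with $0/0=0$. Each of the $Q$ queries has its own sample. Samples of size $\mathrm{poly}(NQ/\zeta\epsilon)$ make all these means accurate to $\zeta$ with probability at least $1-\epsilon$.

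New tests are built from a random function. Let $a$ be exponential with mean 2, let $\omega$ be standard Gaussian in $\mathbb R^N$, and let $b$ be uniform on $[0,2\pi]$, independently. Define
$$\Theta(u)=e^{-a(1-2\|u\|^2)/4}\cos\big(\sqrt a\,\langle\omega,u\rangle+b\big).$$
For $\|u\|^2,\|v\|^2\le\frac12$ we have $|\Theta(u)|\le1$ and
$$\frac1{1-\langle u,v\rangle}=4\,\mathbb E\,[\Theta(u)\Theta(v)].\tag{2}$$
Indeed, the product of the cosines has mean $\frac12e^{-a\|u-v\|^2/2}$ over $\omega$ and $b$. So $\Theta(u)\Theta(v)$ has mean $\frac12e^{-a/2+a\langle u,v\rangle}$ given $a$. Integrating against the density $\frac12e^{-a/2}$ gives (2).

---

**Input parameters:** an $(\epsilon,\tau,Q)$-learner, an integer $M$, accuracies $\xi,\zeta$

**Initialize:** Set $\Psi=(1)$. Draw $N^*$ uniformly from $\{1,\dots,M\}$.

**While** $\Psi$ has fewer than $N^*$ tests

1. Compute the features of $\Psi$.
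2. Draw a task, compute its weights, and run the learner. Let $\chi_1,\dots,\chi_Q$ be its queries, and let $\chi_0=1$.
3. Draw $\Theta$. Append to $\Psi$ a uniformly random one of the $Q+2$ tests $\;1-1_R\;$ and $\;\chi_j1_R\,\Theta(u)$, $0\le j\le Q$.

**Output:** Compute the features of $\Psi$. For each task $t$, compute its weights and run the learner to obtain $h_t$. All these final runs use the same $Q$ fresh samples from $\bar D$.

Figure 1: The REPO algorithm.

---

The value of a test at a point is obtained from the values of the earlier tests by $O(M^2)$ operations and one query evaluation. Thus the whole list can be evaluated in polynomial time.

## 4 Efficient Multi-Task Learning: Error Bounds

**Theorem 2.** *Suppose $\mathcal H$ has an $(\epsilon,\tau,Q)$-learner, and let $n\ge2$. There are parameters $M,\xi,\zeta$ and a number $T_0=\mathrm{poly}(n,Q,1/\tau,1/\epsilon)$ with the following property. Given $n$ examples from each of any $T\ge T_0$ tasks, REPO runs in time $T\cdot T_0$, and*
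$$\mathbb E\,\big[\mathrm{avg}_t\,e_t(h_t)\big]\le4\,\Gamma_n^{2/3}+8\epsilon.$$

The complexity of the single-task learner enters only the running time and the number of tasks. The proof uses three lemmas. For the current list, define
$$\theta_t=D_t[\Phi],\qquad p_t=\langle\theta_t,\Phi\rangle=\mu_t^\top C'^{-1}\Psi,\qquad\delta_t(\psi)=D_t[\psi]-\bar D[\psi\,p_t].$$
The function $p_t$ is the density estimate that unlimited data from task $t$ would give, and $\delta_t(\psi)$ is its error on $\psi$. Say that $\hat\theta$ *matches* $t$ if
$$\sum_i(\hat\theta_i-\theta_{t,i})^2/\rho_i\le\beta^2.$$

**Lemma 3.** *Assume (1). Then $\bar D[\Phi_i^2]\le1$, $\ \mathrm{avg}_t\,\theta_{t,i}^2\le\lambda_i^2$, and $\lambda_i\le\sigma_i+\sqrt\xi$. In particular, $\gamma\le\Gamma_n+N\sqrt\xi$. For a uniformly drawn task, $\hat\theta$ fails to match with probability at most $\gamma^{2/3}$.*

**Proof:** The first two claims follow from $WCW^\top\preceq I$ and $WGW^\top\preceq WG'W^\top$. The map $c\mapsto\langle c,\Phi\rangle$ is a contraction from $\mathbb R^N$ to $L^2(\bar D)$, and $WGW^\top$ is the Gram matrix of its composition with $A$. So the $i$-th eigenvalue of $WGW^\top$ is at most $\sigma_i^2$, and $\lambda_i^2\le\sigma_i^2+\xi$.

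The mean of $(\hat\theta_i-\theta_{t,i})^2$ is at most $\bar D[\Phi_i^2]/n$ for large $i$, and at most $\lambda_i^2$ otherwise. In both cases it is at most $\rho_i^2$. Markov's inequality bounds the failure probability by $\gamma/\beta^2=\gamma^{2/3}$. ∎

The next lemma is the main step. The estimation error appears in (3), but not in (4).

**Lemma 4.** *Assume (1), and suppose that $\hat\theta$ matches $t$. There is a function $S$, determined by $\Phi$, $\rho$, $\hat\theta$ and $t$, that vanishes off $R$ and lies in $[\frac23,2]$ on $R$, such that*
$$D_t(Z\setminus R)\le3\gamma^{2/3}+|\delta_t(1-1_R)|,\tag{3}$$
$$\big|D_t[\chi S]-\bar D[\chi w]\big|\le4\,\mathbb E_\Theta\big|\delta_t\big(\chi1_R\Theta(u)\big)\big|\quad\text{for every test }\chi.\tag{4}$$

**Proof:** By Cauchy–Schwarz, $|p_t-\hat p|\le\beta Y$ everywhere. Off $R$ this gives $p_t\le3\beta Y$. Since $\bar D[Y]\le\sqrt\gamma$, we get $\bar D[(1-1_R)p_t]\le3\gamma^{2/3}$, and (3) follows.

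Let $v_i=(\hat\theta_i-\theta_{t,i})/(\beta\sqrt{2\rho_i})$. Then $\|v\|^2\le\frac12$, and on $R$ we have $1-\langle u,v\rangle=p_t/\hat p$. Define
$$S=\frac{1_R}{1-\langle u,v\rangle}.$$
Since $|\langle u,v\rangle|\le\frac12$, this function has the stated range. It satisfies $Sp_t=w$ exactly, so
$$D_t[\chi S]-\bar D[\chi w]=\delta_t(\chi S).$$
The vector $v$ does not depend on $z$. By (2) and the linearity of $\delta_t$,
$$\delta_t(\chi S)=4\,\mathbb E_\Theta\big[\Theta(v)\,\delta_t(\chi1_R\Theta(u))\big].$$
As $|\Theta(v)|\le1$, this proves (4). ∎

The right sides of (3) and (4) involve only the tests that REPO appends, and these do not depend on the unknown $v$. We now show that $\delta_t$ becomes small on them. This needs care, because a test depends on the very task on which it must be accurate. Let $\delta_t^*$ be defined like $\delta_t$, with $p_t^*=\mu_t^\top(C+I)^{-1}\Psi$ in place of $p_t$.

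**Lemma 5.** *Consider any random process that starts from $\Psi=(1)$ and, in rounds $N=1,\dots,M$, picks a task $t_N$ and appends a test $\psi_{N+1}$. Suppose each $t_N$ is uniformly distributed. The test may depend on $t_N$ arbitrarily. Let $\nu=\sum_i\sigma_i$. Then for an independent uniform $N$, with $\delta^*$ computed from the first $N$ tests,*
$$\mathbb E\,|\delta^*_{t_N}(\psi_{N+1})|\le(2\nu^3/M)^{1/4}.$$

**Proof:** Let $f_t=dD_t/d\bar D$, and consider the potential
$$J(\Psi)=\mathrm{avg}_t\min_c\Big(\|f_t-\langle c,\Psi\rangle\|_{L^2(\bar D)}^2+\|c\|^2\Big).$$
It is nonnegative, and at most $\mathrm{avg}_t\|f_t\|^2=\sum_i\sigma_i^2\le\nu$. The minimizer for task $t$ gives $\langle c,\Psi\rangle=p_t^*$. Appending $\psi$ with coefficient $\delta_t^*(\psi)/2$ lowers the term of task $t$ by at least $\delta_t^*(\psi)^2/2$. Summing over rounds,
$$\mathbb E\,\mathrm{avg}_t\,\delta_t^*(\psi_{N+1})^2\le2\nu/M.\tag{5}$$

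It remains to pass from the average task to $t_N$. Write $\psi=\psi_{N+1}$ and
$$\varphi=\psi-\Psi^\top(C+I)^{-1}\bar D[\Psi\psi].$$
This is the ridge regression residual of $\psi$, so $\|\varphi\|\le\|\psi\|\le1$. Also $\delta_t^*(\psi)=(A\varphi)(t)$ for every $t$.

Use the singular value decomposition to write $A\varphi=\sum_i\sigma_ic_iv_i$, with orthonormal singular vectors $v_i$ and $\sum_ic_i^2\le1$. Put $L(t)=\sum_i\sigma_iv_i(t)^2$. This function does not depend on $\varphi$, and its average is $\nu$. Two applications of Cauchy–Schwarz give
$$(A\varphi)(t)^2\le L(t)\sum_i\sigma_ic_i^2\le L(t)\,\|A\varphi\|.$$
Therefore
$$\mathbb E\,|\delta^*_{t_N}(\psi)|\le\big(\mathbb E\,L(t_N)\big)^{1/2}\big(\mathbb E\,\|A\varphi\|^2\big)^{1/4}\le\nu^{1/2}(2\nu/M)^{1/4},$$
where the last step is (5). ∎

**Proof of Theorem 2:** We may assume $4\Gamma_n^{2/3}+8\epsilon\le1$. Then $\epsilon\le\frac18$, and $\nu\le\sqrt n$ by Lemma 1. Set $\zeta=\epsilon\tau/8$. Choose a polynomially large $M$, and then an inverse polynomial $\xi$, such that
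$$4(Q+2)\Big((2n^{3/2}/M)^{1/4}+M\xi\Big)\le\epsilon\zeta,\qquad(M\sqrt\xi)^{2/3}\le\epsilon/4.\tag{6}$$
The running time and the number of tasks drawn are then as claimed.

Imagine that the loop is executed $M$ times. The final run on a uniformly drawn task has the same distribution as the run in round $N^*$ of this process. We analyze that round, and call its task $t$. Define
$$\Delta=|\delta_t(1-1_R)|+4\sum_{j=0}^Q\mathbb E_\Theta\big|\delta_t(\chi_j1_R\Theta(u))\big|.$$
Given the run, $\Delta$ is at most $4(Q+2)$ times the expectation of $|\delta_t(\psi)|$ for the appended test $\psi$. Under (1) we have $\|C'^{-1}-(C+I)^{-1}\|\le\xi$, so $|\delta_t(\psi)-\delta^*_t(\psi)|\le M\xi$. Lemma 5 and (6) now give
$$\mathbb E\,[\Delta\cdot1\{(1)\text{ holds}\}]\le\epsilon\zeta.\tag{7}$$
Under (1) we also have $\gamma^{2/3}\le\Gamma_n^{2/3}+\epsilon/4$, by Lemma 3 and (6).

Call the round *good* if (1) holds, $\hat\theta$ matches $t$, $\Delta\le\zeta$, and all empirical means in the run are accurate to $\zeta$. By Lemma 3, (7) and Markov's inequality, the round fails to be good with probability at most $\Gamma_n^{2/3}+3.25\epsilon$.

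In a good round, (3) gives $D_t(Z\setminus R)\le3\Gamma_n^{2/3}+\epsilon\le\frac34$. Hence $D_t[S]\in[\frac16,2]$. Define the reweighted task
$$D'=S\cdot D_t\,/\,D_t[S].$$
It is labeled by the same member of $\mathcal H$ as $D_t$. By (4), the numerator and denominator of the answer to $\chi_j$ are within $2\zeta$ of $D_t[\chi_jS]$ and $D_t[S]$. So the answer differs from $D'[\chi_j]$ by at most $4\zeta/(\frac16-2\zeta)\le\tau$.

Thus, in a good round, the learner receives valid answers for $D'$. The distribution $D'$ is fixed before the learner starts; set $D'=D_t$ when it is undefined. Replacing each invalid answer by the exact value gives a valid oracle for $D'$, which agrees with ours in good rounds. Therefore the output $h$ satisfies $\mathbb E[e_{D'}(h)\,1\{\text{good}\}]\le\epsilon$.

Finally, $S\ge\frac23$ on $R$ and $D_t[S]\le2$, so in a good round
$$e_t(h)\le D_t(Z\setminus R)+3\,e_{D'}(h).$$
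Adding the cost $\epsilon/2$ of repeated draws, the expected error is at most
$$(\Gamma_n^{2/3}+3.25\epsilon)+(3\Gamma_n^{2/3}+\epsilon)+3\epsilon+\epsilon/2\le4\Gamma_n^{2/3}+8\epsilon.\qquad∎$$

Combining the theorem with Lemma 1 gives the following.

**Corollary 6.** *Let $\mathcal H$ be efficiently SQ learnable, and let $k$ hypotheses from $\mathcal H$ label the tasks. Suppose that the input distributions of the tasks sharing each hypothesis are mixtures of $r$ arbitrary unknown distributions. Then expected error $\epsilon$ is attained in polynomial time from $T\ge\mathrm{poly}(d,k,r,1/\epsilon)$ tasks with*
$$n=O(k^2r^2/\epsilon^3)$$
*examples each. In particular, $n=O(k^2/\epsilon^3)$ suffices for $k$ types.*

No separation between the types and no lower bound on their frequencies is assumed.

Low rank is not needed either. For example, suppose the input distributions in each group are proportional to $e^{\langle c_t,F(x)\rangle}P(dx)$. Here $P$, $F:X\to[-1,1]^r$ and $c_t\in[-1,1]^r$ are arbitrary and unknown, and $r$ is a constant. Truncating the exponential at degree $j$ approximates the density ratios uniformly to within $O(2^{-j})$, with rank at most $(j+1)^r$. Lemma 1(b) then gives $\Gamma_n=O(k\log^rn/\sqrt n)$.

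We now show that the inputs cannot be allowed to vary arbitrarily between tasks. Tiegel [16] derives the following statement from the subexponential quantum hardness of approximating worst-case lattice problems within polynomial factors.

**(H)** For every $c\in(0,1)$, no polynomial-time algorithm finds a classifier of error $\frac12-1/\mathrm{poly}(d)$ from examples in $\mathbb R^d\times\{\pm1\}$, even when some halfspace has error at most $\exp(-\log^{1-c}d)$.

**Theorem 7.** *Assume (H), and fix $c\in(0,1)$. No $\mathrm{poly}(d)$-time algorithm attains expected error $\frac14$ on all families of $T=\mathrm{poly}(d)$ tasks labeled by $k=O(\log^2d)$ halfspaces in $\mathbb R^d$, using $n\le\exp(\log^{1-c}d)$ examples per task.*

**Proof:** Take a distribution on $\mathbb R^{d_0}\times\{\pm1\}$ on which a halfspace $h$ has error at most $\eta=\exp(-\log^{1-c/2}d_0)$. We may assume that both labels have probability at least $\frac13$, since otherwise a constant classifier suffices. Let $P_\pm$ be the input distributions given the label. Put $k=\lceil\log^2d_0\rceil$, $d=kd_0$ and $m=10n$.

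Each task is uniform on $m$ points. A point has a uniformly random label $y$, and its input is the concatenation of $k$ independent draws from $P_y$. Given the labels, $h$ applied to block $j$ classifies all $m$ points correctly with probability at least $1-3m\eta\ge\frac12$, independently for each $j$. So with probability $1-o(1)$, these $k$ halfspaces label all tasks. The supposed algorithm then errs on a random point of a random task with probability at most $\frac14+o(1)$.

Now replace every draw from $P_-$ by a draw from $P_+$. The label of an unseen point becomes independent of everything the algorithm sees, so the error probability is at least $0.45$. A hybrid argument over the $Tmk$ draws gives an efficient distinguisher between $P_+$ and $P_-$ with advantage $\Omega(1/Tmk)$. Either this distinguisher or a constant predicts the label with error $\frac12-\Omega(1/Tmk)$. We can choose between them, and fix the randomness, by validation. This contradicts (H). ∎

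## 5 Hard $k$-shared Task Classifiers: Logarithmically Many Examples

In this section there are $k\ge2$ types. The *frequency* of a type is its fraction of the tasks. REPO uses more than two examples from a task only to compute $\hat\theta$, which has at most $k$ nonzero coordinates and is needed only to accuracy $\mathrm{poly}(\epsilon/k)$. We replace this step by a list of guesses. The list comes from a form of the cover theorem of [6], for which we include a proof.

**Lemma 8.** *Let $\varphi_1,\dots,\varphi_m$ be tests with $m\le k$, let $y_t=(D_t[\varphi_i])_i$, and let $\alpha,\delta\in(0,\frac12)$. There is $\Lambda=(k/\alpha\delta)^{O(\log^2k)}$ such that, from $O(\log k)$ examples of each of $\Lambda$ tasks, one can compute $\Lambda$ points of $[-1,1]^m$ in time $\mathrm{poly}(\Lambda)$ with the following property. With probability at least $1-\alpha$, for every type of frequency at least $\alpha$, some point is within $\delta$ of $y_t$ in every coordinate.*

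**Proof:** Let $\iota=1/(8(k+1))$. Choose $\ell=O(\log k)$ with $(15/16)^\ell\le\iota$, and $K_0=\mathrm{poly}(k)$ with $(1+2\sqrt m/K_0)^\ell\le1+\iota$.

Let $E_t$ be the vector of all monomials of degree at most $2\ell$ in $y_t$. The matrix $\mathrm{avg}_tE_tE_t^\top$ has rank at most $k$, and can be estimated using $4\ell$ examples per task. Estimate it to operator norm error $\alpha\kappa^2/2$, with $\kappa$ chosen below. Let $V$ be spanned by the top $k$ eigenvectors, or be the whole space if there are fewer. For every type of frequency at least $\alpha$, the vector $E_t$ is within $\kappa$ of $V$. We view such vectors as linear functionals on polynomials.

Fix a block $B$ of coordinates. Call $c\in[-1,1]^B$ *$\eta$-plausible* if there is a linear functional $L$ on polynomials of degree at most $2\ell$ in these coordinates such that:

- $L(1)=1$;
- $|L((y-c)^I)|\le\eta^{|I|}$ for every multi-index $I$ with $|I|\le2\ell$;
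- some element of $V$ agrees with $L$ to within $\kappa$ on every monomial in these coordinates.

This is a linear program. A point within $\eta$ of a frequent $y_t$ in every coordinate of $B$ is plausible, with $L$ being evaluation at $y_t$.

We claim that no Euclidean ball of radius $s\ge K_0\eta$ contains plausible points $c_0,\dots,c_k$ at mutual distances at least $s/2$. Suppose otherwise, let $L_0,\dots,L_k$ be their functionals, and put
$$P_i(y)=\big(1-\|y-c_i\|^2/4s^2\big)^\ell.$$
Then $P_i(c_i)=1$, and $0\le P_i(c_j)\le\iota$ for $j\ne i$. Expanding around $c_j$ gives
$$|L_j(P_i)-P_i(c_j)|\le(1+2\sqrt m/K_0)^\ell-1\le\iota.$$
The coefficients of $P_i$ have absolute sum at most $(1+m/\eta^2)^\ell$. If $\kappa\le\iota(1+m/\eta^2)^{-\ell}$, replacing $L_j$ by its nearby element of $V$ changes $L_j(P_i)$ by at most $\iota$. We obtain a matrix of order $k+1$ and rank at most $k$ whose entries are within $3\iota$ of those of the identity. This is impossible, which proves the claim.

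So the plausible points in any ball of radius $s\ge K_0\eta$ are covered by $k$ balls of radius $s/2$. Iterating, any set of plausible points with mutual distances above $2K_0\eta$ has size $k^{O(\log(k/\eta))}$.

Start with a grid of mesh $\eta_0=\delta(3K_0)^{-\lceil\log_2m\rceil}$ for each coordinate, and merge blocks in pairs. To merge two lists of accuracy $\eta$, form their product, keep the $\eta$-plausible points, and take a maximal subset with mutual distances above $2K_0\eta$. The new list has accuracy $3K_0\eta$. After $\lceil\log_2m\rceil$ levels the accuracy is $\delta$. Taking $\kappa=\iota(1+m/\eta_0^2)^{-\ell}$ gives the stated bounds. ∎

**Theorem 9.** *Let $\mathcal H$ be efficiently SQ learnable, and let there be $k$ types. There is $T_0=\mathrm{poly}(d)\cdot(k/\epsilon)^{O(\log^2k)}$ such that, given $T\ge T_0$ tasks with*
$$n=O\big(\epsilon^{-1}\log(k/\epsilon)\big)$$
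*examples each, one can compute in time $T\cdot T_0$ a hard $k$-shared task classifier with expected error at most $\epsilon$. Its hypotheses are outputs of the single-task learner.*

**Proof:** It suffices to attain error $O(\epsilon)$ for small $\epsilon$. We first build a long list of hypotheses, and then select $k$ of them.

*The list.* Put $\epsilon_0=\epsilon^2$ and $n_0=\lceil k^2/\epsilon_0^3\rceil$, so that $\Gamma_{n_0}^{2/3}\le\epsilon_0$. Run REPO with $\epsilon_0,n_0$ in place of $\epsilon,n$, and with $\xi\le1/n_0$, except that $\hat\theta$ is obtained as follows.

Under (1), Lemma 3 shows that at most $k$ coordinates are large; if there are more, keep the first $k$. A type of frequency at least $\epsilon_0/k$ has $D_t[\Phi_i^2]\le k/\epsilon_0$. Clipping $\Phi_i$ to $[-U,U]$, with $U=2k\sqrt{n_0}/\epsilon_0$, therefore changes its mean by at most $1/(2\sqrt{n_0})$. Apply Lemma 8 to the clipped large coordinates divided by $U$, with $\alpha=\epsilon_0/k$ and $\delta=1/(2U\sqrt{n_0})$. Rescale, and set the other coordinates to zero.

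This yields $\Lambda=(k/\epsilon)^{O(\log^2k)}$ guesses, and $\Lambda$ does not depend on $M$ or $\xi$. Their weights are at most $U\sqrt{kN}$, so the samples in a run remain of polynomial size. When Lemma 8 succeeds, each frequent type has a guess $\hat\theta(t)$ within $n_0^{-1/2}$ of $\theta_t$ in every large coordinate. In all other cases let $\hat\theta(t)$ be the first guess. The calculation in Lemma 3 shows that $\hat\theta(t)$ matches a uniformly drawn $t$ except with probability $O(\epsilon_0)$.

In each round of the loop, use a uniformly random guess. At the end, run the learner on all guesses, obtaining a list $\mathcal L$. For the analysis, draw an independent uniform task $t$ in each round, so that Lemma 5 applies. The random guess is $\hat\theta(t)$ with conditional probability at least $1/\Lambda$. Hence (7) holds for the run with $\hat\theta(t)$ once we divide the right side of the first inequality in (6) by $\Lambda$. This costs a factor $\mathrm{poly}(\Lambda)$. The rest of the proof of Theorem 2 applies to that run, and gives
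$$\mathbb E\,\mathrm{avg}_t\min_{h\in\mathcal L}e_t(h)=O(\epsilon^2).$$
So the expected fraction of tasks with no $\epsilon$-accurate hypothesis in $\mathcal L$ is $O(\epsilon)$.

*Selection.* Now let $\alpha=\epsilon/k$. For a fixed hypothesis and task, Chernoff bounds show that the true error $e$ and the empirical error $\hat e$ on $n$ examples satisfy
$$\hat e\le2\max\{e,\epsilon\},\qquad e\le2\max\{\hat e,\epsilon\},\tag{8}$$
except with probability $\alpha/(10(k+1))$.

Say that $h$ *wins* a task if its empirical error is at most $2\epsilon$, while every hypothesis selected so far has empirical error above $8\epsilon$. Using fresh tasks, estimate the winning probability of each $h\in\mathcal L$ to within $\alpha/10$. If some estimate is at least $\alpha/2$, select that hypothesis and repeat, up to $k$ times. We draw enough tasks that all estimates are accurate with probability $1-\epsilon$.

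A selected hypothesis wins with probability at least $0.4\alpha$. This exceeds the probability that (8) fails for it or for an earlier selection. So on some type it has error at most $4\epsilon$, while all earlier selections have error above $4\epsilon$. After $k$ selections, every type therefore has a hypothesis of error at most $4\epsilon$.

Suppose instead that we stop earlier. Consider a type of frequency at least $\alpha$ that has an $\epsilon$-accurate $h\in\mathcal L$. Some selected hypothesis has error at most $16\epsilon$ on it, since otherwise $h$ would win with probability at least $0.9\alpha$.

Pad the selection to $k$ hypotheses, and assign to each task the one with the lowest empirical error. When (8) holds, a task that has a $16\epsilon$-accurate choice receives error at most $64\epsilon$. All other cases contribute $O(\epsilon)$. ∎

**Summary**

We reduced multi-task learning to distribution-free SQ learning, with polynomial overhead and with a number of examples per task that depends only on the accuracy and the spectrum of the tasks. For $k$ task types, the dimension can be paid for entirely by adding tasks, as the bounds of [4] suggested. Our guarantees assume noiseless labels, and the polynomial number of tasks has a large degree. We do not know whether $O(\log k)$ examples per task and time polynomial in $k$ can be attained together for every efficiently SQ learnable class.
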